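# Coverage at Every Checkpoint: Unconditional Gap Certificates and Sharp Challenge Power for ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that survives a suite of attempted improvements need not be close to a global optimum. The spectral coverage theorem of Yeganegi, Eamaz, and Soltanalian (2026) converts survival into a gap bound, provided that the suite covers the residual directions. For two-layer ReLU networks they verify this premise near a random initialization. Their width is at least cubic in the sample size $n$ when the loss is of order one.

We remove the premise for these networks, using a challenge that rescales the neurons and gives new directions to two of them. At width $p\ge 2n+4$, the coverage inequality holds deterministically at every checkpoint, and linear width is necessary. We also give a certificate that needs no spectral information. For any smooth convex loss, unit inputs in $\mathbb R^d$, and path norm at most $B$, passage at tolerance $\tau$ bounds the global gap by

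$$O\big(\tau+B\sqrt\tau+B^2p^{-1-3/(2d-2)}\big).$$

This bound is independent of $n$ and allows a nonzero optimum. For $d\ge3$ we prove a matching lower bound, which holds against a full head refit combined with exact reoptimization of any fixed number of neurons.

## At a Glance: What Passage Certifies

| | ReLU theorem of Yeganegi et al. | Theorem 5 | Theorem 7 |
|---|---|---|---|
| Checkpoints | near a Gaussian initialization, residual at most $E_{\max}$ | all | all with path norm at most $B$ |
| Width | at least of order $m^2E_{\max}^2n^2R/\lambda_0^2$ | $p\ge2n+4$ | $p\ge4$ |
| Loss | squared | squared | smooth convex |
| Challenge | gradient step on one of $m$ bins | rescaling and two new directions | rescaling and two new directions |
| Certified gap | $8R\tau/\lambda_0$ | $R\tau/\lambda_0$ | $O(\tau+B\sqrt\tau+B^2p^{-1-3/(2d-2)})$ |
| Converse | | can fail whenever $p\le n-2$ | matching for $d\ge3$ |

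Here $R$ is the squared operator norm of the data matrix, and $\lambda_0$ is the least positive eigenvalue of the limiting tangent kernel.

## 1 Introduction

One way to audit a trained network is to try to beat it. A successful attempt proves that the checkpoint is suboptimal. A failed attempt is harder to interpret, because the attempt may have been weak. This paper studies the following question.

> *If no change to a few neurons improves a ReLU network, even with the head refitted, how far can the network be from a global optimum?*

### 1.1 From conditional to unconditional coverage

Yeganegi, Eamaz, and Soltanalian (2026) call the attempted improvements *challenges*. Their main theorem concerns the squared loss $J=\|e\|^2/(2n)$. Suppose challenge $r$ lowers $J$ by at least $e^\top Q_re/(2n)-\epsilon_r$, and a convex combination of the $Q_r$ dominates $c$ times the identity. Then the best improvement $I$ and the averaged error $\bar\epsilon$ satisfy

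$$J-J^\star\le (I+\bar\epsilon)/c. \tag{1}$$

The matrix inequality is the *coverage* premise, and it limits the theorem in two ways.

First, it must be verified. For ReLU hidden weights, their stable-core theorem does so with $c=\lambda_0/(8R)$. It requires the challenged neurons to lie within $O(\lambda_0/(nR))$ of initialization, and the width to be at least $32m^2E_{\max}^2n^2R/(\pi\lambda_0^2)$.

Second, (1) is proved by bounding $J$ itself, so its right side never falls below $J^\star$. Their normal-residual refinement addresses this through further assumptions on the unknown optimum.

We address both limits by splitting a challenge into two steps. The first step frees a few neurons at a small cost in loss. The second uses those neurons in a way that does not depend on their earlier directions.

### 1.2 Main results and contributions

1. **A stronger coverage theorem.** Theorem 4 extends (1) to two-step challenges in any architecture. It also removes the orthogonality assumption and the correction term from the normal-residual refinement.
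2. **Spectral coverage everywhere.** Theorem 5 verifies the premise at every checkpoint of the two-layer ReLU model. Corollary 6 does so at any depth.
3. **A certificate with no spectral constant.** Theorem 7 bounds the excess gap for arbitrary data and smooth convex losses.
4. **Sharpness.** Theorem 8 gives the matching lower bound. It determines, up to constants, the largest gap that a fixed-size challenge can miss. Proposition 10 shows that linear width is needed in Theorem 5.

### 1.3 Organization

Section 2 discusses earlier work, and Section 3 defines the challenges. Sections 4 and 5 prove the certificates. Section 6 gives the converses. The two longer proofs are in the appendices.

## 2 Related Work and Positioning

### 2.1 Wide landscapes and spare neurons

Above width $n$, linear dependence frees a neuron without changing the predictions. This observation underlies results on global optimality and spurious valleys (Haeffele and Vidal, 2017; Venturi et al., 2019; Nguyen, 2019; Wang et al., 2022). Freeman and Bruna (2017) merge nearby neurons to bound loss barriers, and Baturin (2026) relates barriers to approximation rates. Barrier bounds concern paths along which every neuron may move.

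Bubeck et al. (2020) build interpolating networks from differences of two nearly parallel ReLUs, chosen by correlation with the residual. Theorem 5 combines their construction with the spare-neuron idea.

### 2.2 Greedy insertion and replacement

Conditional-gradient training adds one neuron at a time and has error $O(B^2/p)$ after $p$ steps (Bach, 2017). Replacement steps have been analyzed under restricted isometry or restricted convexity assumptions (Shalev-Shwartz et al., 2010; Jain et al., 2011; Axiotis and Sviridenko, 2020). ReLU features can be arbitrarily close to one another, so such assumptions do not hold uniformly here.

Siegel and Xu (2022) show that the orthogonal greedy algorithm attains the optimal approximation rate. Their guarantee concerns the network that the algorithm builds from scratch. An audit must handle a checkpoint of unknown origin.

### 2.3 Approximation by few neurons

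With $d$ homogeneous input coordinates, width $p$ approximates a network of path norm $B$ to squared error $O(B^2p^{-1-3/(d-1)})$ (Matoušek, 1996; Bach, 2017; Siegel, 2023). Matoušek and Siegel apply Haussler's packing theorem to a mixture of an empirical and a uniform measure, and then remove neurons by reweighting. Lemma 1 adapts this method to the removal of a single neuron.

### 2.4 Borrowed tools and new conclusions

| Earlier line | Tool used here | Conclusion added here |
|---|---|---|
| Executable certificates | averaging of decrease operators | coverage verified at every checkpoint |
| Landscapes and memorization | spare neurons and ReLU differences | a gap inequality for two changed directions |
| Greedy methods and zonoids | convex insertion and packing | the exponent $1+3/(2d-2)$ for locally optimal networks |
| Ridge functions (Pinkus, 2015; Candès, 1999) | finite differences and vanishing moments | a matching lower bound for exact challenges |

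The new exponent lies halfway between the conditional-gradient exponent $1$ and the approximation exponent $1+3/(d-1)$. We know of no earlier upper or lower bound of this order for locally optimal networks.

## 3 The Challenge Framework

### 3.1 Model, objective, and certified class

Let $d\ge2$, and let $X\in\mathbb R^{n\times d}$ have unit rows $x_i^\top$. The width $p\ge4$ is even. The output signs $a_j\in\{-1,1\}$ are fixed, with $p/2$ of each sign. Define the predictions and the path norm by

$$F_W=\frac1{\sqrt p}\sum_{j=1}^pa_j[Xw_j]_+,\qquad M(W)=\frac1{\sqrt p}\sum_{j=1}^p\|w_j\|.$$

Write $\langle u,v\rangle_n=u^\top v/n$, with norm $\|\cdot\|_n$. A differentiable function $L$ is *$\beta$-smooth* if

$$L(u+v)\le L(u)+\langle\nabla L(u),v\rangle_n+\tfrac\beta2\|v\|_n^2$$

for all $u,v$, where the gradient is taken in this inner product. The objective is $J(W)=L(F_W)$, with $L$ convex, bounded below, and $\beta$-smooth. The squared loss $\frac12\|u-y\|_n^2$ has $\beta=1$, and the average logistic loss has $\beta=1/4$.

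For $B\in(0,\infty]$, the certified class is $\Theta_B=\{W:M(W)\le B\}$, and $J^\star=\inf_{\Theta_B}J$. Throughout,

$$\alpha=\frac3{d-1},\qquad h(v)=[Xv]_+ .$$

Outside Appendix B, the letter $C$ denotes an absolute constant.

### 3.2 Challenges and release cost

**Definition (Challenge of order $k$).** An *order-$k$ challenger* of $W$ is a model $W'\in\Theta_B$ in which $w'_j$ is a nonnegative multiple of $w_j$ for all but at most $k$ indices. We say that the exceptional neurons are *turned*. Set

$$I_k(W)=J(W)-\inf\{J(W'):W'\text{ is an order-}k\text{ challenger of }W\}.$$

The checkpoint *passes at tolerance $\tau$* if $I_k(W)\le\tau$.

By homogeneity, order zero is a head refit that keeps the output signs.

**Definition (Release cost).** For even $k$, let $\rho_k(W)$ be the infimum of $[J(W')-J(W)]_+$ over order-zero challengers with at least $k/2$ zero neurons of each sign.

Once the zero neurons are chosen, computing this cost is a convex problem.

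### 3.3 The cost of freeing neurons

**Lemma 1 (Release of one neuron).** *Let $N\ge2$, let $v_1,\dots,v_N$ be unit vectors, and let $c_j\ge0$ have sum at most $M$. For every $\beta$-smooth $\Phi$ there are $c'_j\ge0$ with the same sum, at least one of them zero, such that*

$$\Phi\Big(\sum_jc'_jh(v_j)\Big)\le\Phi\Big(\sum_jc_jh(v_j)\Big)+C\beta M^2N^{-2-\alpha}.$$

*If $N\ge n+2$, the two arguments of $\Phi$ can be made equal.*

The proof is in Appendix A.

**Corollary 2 (Bounds on the release cost).** *Let $W\in\Theta_B$.*

1. *For even $k$ with $2\le k\le p/2$, we have $\rho_k(W)\le C\beta M(W)^2kp^{-2-\alpha}$.*
2. *If $p\ge2n+4$, then $\rho_2(W)=0$.*
3. *If $B=\infty$, then $\rho_2(W)\le2\beta A(W)/p$, where $A(W)=p^{-1}\sum_j\|h(w_j)\|_n^2$.*

*Proof.* For the first claim, apply Lemma 1 to the unreleased neurons of each sign, $k/2$ times. Each application has $N\ge p/4+1$, and $\alpha\le3$. The second claim follows from the last sentence of the lemma.

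For the third, put $z_j=h(w_j)/\sqrt p$. Within one sign class, take the two vectors $z_i,z_j$ of least norm. Deleting one neuron and doubling the other changes the predictions by $\pm(z_i-z_j)$, and one choice has a nonpositive first-order term. The vectors are nonnegative, so this choice costs at most

$$\tfrac\beta2\big(\|z_i\|_n^2+\|z_j\|_n^2\big)\le\frac{2\beta}p\sum_{l\text{ in the class}}\|z_l\|_n^2 .$$

Repeat for the other sign and add. ∎

Iterating the lemma also gives the approximation rate of Section 2.3 in the form that we need. For finite $B$, let

$$\mathcal K_B=B\operatorname{conv}\{\pm h(v):\|v\|=1\}.$$

This compact convex set contains $F_W$ for every $W\in\Theta_B$.

**Corollary 3 (Reduction to $k$ neurons).** *Let $k\ge2$ be even, let $g\in\mathcal K_B$, and let $\Phi$ be $\beta$-smooth. Some network with $k/2$ neurons of each sign and path norm at most $B$ has predictions $g'$ satisfying*

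$$\Phi(g')\le\Phi(g)+C\beta B^2k^{-1-\alpha}.$$

*Proof.* Write $g$ as a finite network of path norm at most $B$. Apply Lemma 1 to each sign class until at most $k/2$ of its neurons remain. The total cost is at most $2C\beta B^2\sum_{N>k/2}N^{-2-\alpha}$, and the sum is at most $(k/2)^{-1-\alpha}$. ∎

## 4 Spectral Coverage at Every Checkpoint

### 4.1 An architecture-free certificate

In this subsection, $F_\theta$ is any model, $e(\theta)=F_\theta-y$, and $J=\|e\|^2/(2n)$. Write $P_U$ for the orthogonal projection onto a subspace $U$.

**Theorem 4 (Coverage through an intermediate model).** *Let $\theta,\theta'$ be feasible, and put $\rho=J(\theta')-J(\theta)$. Suppose that finitely many feasible models $\hat\theta_r$ satisfy*

$$J(\theta')-J(\hat\theta_r)\ge\frac1{2n}e(\theta')^\top Q_re(\theta')-\epsilon_r .$$

*Let $U$ contain $F_{\theta'}-F_\vartheta$ for every $\vartheta$ in some minimizing sequence. Suppose $\sum_r\pi_rQ_r\succeq cP_U$ for a probability vector $\pi$ and some $c>0$. Then, with $I=J(\theta)-\min_rJ(\hat\theta_r)$ and $\bar\epsilon=\sum_r\pi_r\epsilon_r$,*

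$$\boxed{J(\theta)-J^\star\le\frac{I+\bar\epsilon+(1-c)\rho}{c}.}$$

*Proof.* Along the minimizing sequence, $e(\theta')$ and $e(\vartheta)$ have the same component in $U^\perp$. Hence $J(\theta')-J^\star\le\|P_Ue(\theta')\|^2/(2n)$. Averaging the assumed inequalities gives

$$I+\rho\ge c\,[J(\theta')-J^\star]-\bar\epsilon=c\,[J(\theta)-J^\star+\rho]-\bar\epsilon.\qquad∎$$

Taking $\theta'=\theta$ and $U$ equal to the whole space recovers (1). Taking $\theta'=\theta$ with general $U$ strengthens the normal-residual theorem of Yeganegi et al.: its orthogonality condition can be dropped, and its term $\xi$ can be replaced by zero. The freedom to choose $\theta'\ne\theta$ lets us verify the premise at arbitrary checkpoints.

### 4.2 The ReLU theorem

Let $D(w)=\operatorname{diag}(\mathbf 1\{x_i^\top w>0\})$, and put

$$H^\infty=\mathbb E_{w\sim N(0,I)}\big[D(w)XX^\top D(w)\big],\qquad R=\|X\|_{\rm op}^2 .$$

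Let $\lambda_0$ be the least positive eigenvalue of $H^\infty$. The matrix may be singular, as it is for repeated inputs.

**Theorem 5 (Global spectral coverage).** *Consider the squared loss with $B=\infty$. For all labels and every checkpoint $W$,*

$$J(W)-J^\star\le\frac R{\lambda_0}\big[I_2(W)+\rho_2(W)\big]\le\frac R{\lambda_0}\Big[I_2(W)+\frac{2A(W)}p\Big]. \tag{2}$$

*If $p\ge2n+4$, then*

$$\boxed{I_2(W)\ge\frac{\lambda_0}R\,\big[J(W)-J^\star\big].}\tag{3}$$

*Proof.* Call $w$ generic if $Xw$ has no zero entry. Generic vectors produce finitely many matrices $D=D(w)$, each with Gaussian probability $\pi_D>0$. Therefore

$$U:=\operatorname{range}(H^\infty)=\sum_D\operatorname{range}(DX).$$

This space contains $h(w)=D(w)Xw$ for generic $w$, and for all $w$ by continuity. It therefore contains every prediction vector.

Let $W'$ be an order-zero challenger with a zero neuron of each sign. For generic $w$, any $u\in\mathbb R^d$, and all large $T$,

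$$\frac1{\sqrt p}\Big(h(Tw+\sqrt p\,u)-h(Tw)\Big)=D(w)Xu .$$

The two free neurons can thus add any vector of $\operatorname{range}(DX)$ to the predictions. The least-squares choice is an order-two challenger of $W$. It lowers $J(W')$ by $e(W')^\top Q_De(W')/(2n)$, where $Q_D$ projects onto that range.

Since $\|DX\|_{\rm op}^2\le R$, we have $Q_D\succeq DXX^\top D/R$. Hence

$$\sum_D\pi_DQ_D\succeq H^\infty/R\succeq(\lambda_0/R)P_U .$$

Apply Theorem 4 with $c=\lambda_0/R\le1$, take the infimum over $W'$, and use Corollary 2. ∎

**Executing the challenge.** The patterns need not be enumerated. Draw $G\ge8(R/\lambda_0)\log(n/\delta)$ Gaussian vectors once. The matrix Chernoff inequality (Tropp, 2012), applied on $U$, shows that their average kernel dominates $\lambda_0P_U/2$ except with probability $ne^{-G\lambda_0/(8R)}\le\delta$. On this event, the proof works at all checkpoints simultaneously with coefficient $\lambda_0/(2R)$. After the release step, it requires only $G$ least-squares problems in $d$ variables.

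At Gaussian initialization, $\mathbb EA(W)=1/2$. For checkpoints with activations of that size, the last term of (2) is $O(R/(\lambda_0p))$. The certificate is therefore informative once $p\gg R/\lambda_0$, even if $p<n$.

**Corollary 6 (Any depth).** *Suppose $H^\infty\succ0$. Consider a fully connected ReLU network with a trainable scalar linear readout and all hidden widths at least $n+2$. At every checkpoint, the premise of Theorem 4 holds with $U=\mathbb R^n$, $c=\lambda_0/R$, and $\rho=\bar\epsilon=0$.*

*Proof.* In each hidden layer, two activation vectors are linear combinations of the others. Transfer their outgoing weights to those other neurons. No preactivation on the sample changes. Use the two freed first-layer neurons as in Theorem 5. Copy their nonnegative outputs through the freed neurons of the later layers, and read out their difference. ∎

## 5 Coverage Without a Spectrum

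The ratio $R/\lambda_0$ can be arbitrarily large, and the challengers of Theorem 5 may have large weights. The next certificate uses neither that ratio nor $n$, and its challengers respect the norm bound.

**Theorem 7 (Unconditional excess-gap certificate).** *Let $B<\infty$, and let $k$ be even with $2\le k\le p/2$. For every sample, every convex $\beta$-smooth loss, and every $W\in\Theta_B$,*

$$J(W)-J^\star\le I_k+\rho_k+2\sqrt{\Gamma_k\,(I_k+\rho_k)},\qquad\Gamma_k=C\beta B^2k^{-1-\alpha}, \tag{4}$$

*where $I_k$ and $\rho_k$ are evaluated at $W$. Consequently, passage at tolerance $\tau$ gives*

$$\boxed{J(W)-J^\star\le\tau+CB\sqrt{\frac{\beta\tau}{k^{1+\alpha}}}+\frac{C\beta B^2}{p\,(pk)^{\alpha/2}}.}\tag{5}$$

*Proof.* Fix $\rho>\rho_k$. Choose an order-zero challenger $W'$ with $k/2$ zero neurons of each sign and $J(W')\le J(W)+\rho$. Let $g$ be the prediction vector of a minimizer over the compact set $\Theta_B$.

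For $t\in(0,1]$, the function $\Phi(u)=L((1-t)F_{W'}+tu)$ is $\beta t^2$-smooth. Corollary 3 and convexity give a $k$-neuron network with predictions $g'$ such that

$$\Phi(g')\le\Phi(g)+t^2\Gamma_k\le(1-t)\big(J(W)+\rho\big)+tJ^\star+t^2\Gamma_k .$$

Scale $W'$ by $1-t$, and place $tg'$ in its free neurons. The resulting model has path norm at most $(1-t)B+tB=B$, so it is an order-$k$ challenger of $W$. Thus $\Phi(g')\ge J(W)-I_k$, which yields

$$J(W)-J^\star\le\frac{I_k+\rho}t+t\,\Gamma_k .$$

Take $t=\min\{1,\sqrt{(I_k+\rho)/\Gamma_k}\}$ and let $\rho\downarrow\rho_k$ to obtain (4).

By Corollary 2, $\sqrt{\Gamma_k\rho_k}\le C\beta B^2p^{-1}(pk)^{-\alpha/2}$. Since $k\le p$, the same bound holds for $\rho_k$. This proves (5). ∎

We call the last term of (5) the *floor*, because it remains at zero tolerance. Its improvement over $B^2/p$ matters at the usual initialization scale, where $B^2$ is of order $pd$. There $B^2/p$ does not decrease with the width, while the floor is $O(\beta d\,p^{-3/(2d-2)})$.

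For fixed $d$ and $k$, the challenge consists of polynomially many convex programs. Choose the turned neurons and their activation patterns, and then optimize their weights together with the remaining scales. A certified solver error is added to $\tau$.

## 6 Why the Floor Is Necessary

Yeganegi et al. show that exact head refits can converge to a non-global point. The next theorem allows the challenger to reoptimize hidden neurons as well, and it determines how large the remaining gap can be.

**Theorem 8 (Matching undetected gap).** *Fix $d\ge3$ and $k\ge1$. There are $c>0$ and $p_0$, depending only on $d$ and $k$, with the following property. For every even $p\ge p_0$, every finite $B>0$, and every $\tau\in[0,B^2]$, there is a finite squared-loss problem with unit inputs and $|y_i|\le B$, and a checkpoint $W\in\Theta_B$, such that*

$$I_k(W)\le\tau,\qquad J(W)-J^\star\ge c\big(B\sqrt\tau+B^2p^{-1-\alpha/2}\big).$$

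*The checkpoint still passes if challengers may ignore the norm bound and change output signs.*

The proof is in Appendix B. The gap is measured against networks of the same width and norm bound, so it is an optimization failure within the certified class.

Let $\mathcal E(k,\tau)$ be the supremum of $J(W)-J^\star$ over all squared-loss problems with unit inputs in $\mathbb R^d$ and all $W\in\Theta_B$ with $I_k(W)\le\tau$. This is the undetected-gap envelope of Yeganegi et al., taken in the worst case over the data. Theorems 7 and 8, together with $I_k\ge I_2$, determine its order.

**Corollary 9 (Sharp challenge power).** *For fixed $d\ge3$ and $k\ge2$, all large even $p$, and $0\le\tau\le B^2$,*

$$\boxed{\mathcal E(k,\tau)\asymp_{d,k}B\sqrt\tau+B^2p^{-1-\frac3{2(d-1)}}.}$$

Inequality (3) has no floor. We now show that this requires width linear in $n$, even for much larger challenges.

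Here and in Appendix B, we encode $z\in\mathbb R^{d-1}$ by the unit input $(1,z)/\sqrt{1+\|z\|^2}$. The prediction at this input is $f(z)/\sqrt{1+\|z\|^2}$, where

$$f(z)=p^{-1/2}\sum_ja_j[w_j^\top(1,z)]_+ .$$

The *hinge* of a nonconstant neuron is the hyperplane $\{z:w_j^\top(1,z)=0\}$. A constant neuron has no hinge.

**Proposition 10 (Linear width is necessary).** *Let $d=2$ and $B=\infty$, and let $p$ be even with $4\le p\le n-2$. Some squared-loss problem on $n$ distinct inputs has a checkpoint with $J(W)>J^\star$ and $I_k(W)=0$ for every $k<p/2$.*

*Proof.* Use $z=0,1,\dots,n-1$, and put $\sigma_i(f)=f(i+1)-2f(i)+f(i-1)$. A neuron with hinge $b$ contributes a multiple of $[1-|i-b|]_+$ to $\sigma_i$, with its own output sign. Set the negative neurons to zero, and use the positive ones to form

$$f_0(z)=[z-1]_++2\sum_{i=1}^{p/2-2}[z-2i-\tfrac12]_++[z-(p-2)]_+ .$$

Then $\sigma_i(f_0)=1$ for $1\le i\le p-2$, and the remaining second differences vanish.

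The functional $\sigma_p$ is linear in the predictions, so it equals $\langle v,\cdot\rangle_n$ for some $v$. Set $y=F_W+\epsilon v$. A model $W'$ with function $f$ satisfies

$$J(W')-J(W)=\tfrac12\|F_{W'}-F_W\|_n^2-\epsilon\,\sigma_p(f).$$

An improvement requires $\sigma_p(f)>0$ and $\|F_{W'}-F_W\|_n<2\epsilon\|v\|_n$. For small $\epsilon>0$, the latter forces $\sigma_i(f)>0$ for all $1\le i\le p-2$.

One positive neuron must therefore have its hinge in $(p-1,p+1)$. The other $p/2-1$ must contribute to all of $\sigma_1,\dots,\sigma_{p-2}$. Each reaches at most two adjacent indices, so their hinges lie in $(1,2),(3,4),\dots,(p-3,p-2)$. None of these intervals contains an original hinge. Hence all $p/2$ positive neurons have been turned.

Finally, $2\sum_{i=1}^{p/2-1}[z-2i+\frac12]_+$ equals $f_0$ on the sample, since the two functions have the same second differences and vanish at $0$ and $1$. Adding a small positive multiple of $[z-p]_+$ with the spare neuron lowers the loss. ∎

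## 7 Discussion and Conclusion

For two-layer ReLU networks with balanced output signs, a challenge that turns two neurons gives a global-gap certificate at every checkpoint. At width $2n+4$, repeatedly adopting the challenger of Theorem 5 contracts the gap by a factor $1-\lambda_0/R$ from any starting point. For unrestricted sample size, Corollary 9 gives the exact order of the gap that a fixed-size challenge can miss.

These challenges are stronger than the gradient steps in the stable-core theorem of Yeganegi et al. Some strengthening is unavoidable, since the gradient vanishes when every neuron is inactive on the sample.

Several questions remain. We have not shown that (5) is sharp when $k$ grows with $p$, or when $d=2$. The exact challenge in Theorem 7 enumerates a number of patterns exponential in $d$, and our constants are not optimized. We also do not have an analogue of Theorem 7 for deep networks.

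## Appendix A. Proof of the Release Lemma

If some $c_j$ is zero, there is nothing to prove. Assume that all are positive, and write $h_j=h(v_j)$.

Let $\gamma\in\mathbb R^N$ be nonzero with $\sum_j\gamma_j=0$. Replacing $\gamma$ by $-\gamma$ if necessary, assume that the derivative of $\Phi$ in the direction $\sum_j\gamma_jh_j$ is nonpositive. Let $s$ be the largest number with $c+s\gamma\ge0$. Then $c'=c+s\gamma$ has the same sum as $c$ and has a zero entry. The increase in $\Phi$ is at most

$$\frac\beta2\,s^2\Big\|\sum_j\gamma_jh_j\Big\|_n^2. \tag{6}$$

If $N\ge n+2$, we can also require $\sum_j\gamma_jh_j=0$. This proves the last claim of the lemma.

Call an index *light* if $c_j\le2M/N$. More than $N/2$ indices are light, so at least two are. We will choose $\gamma$ with one light entry at least $1/2$ and another at most $-1/2$. For either sign of $\gamma$, this ensures $s\le4M/N$.

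Put $q=d-1$. We use two published facts.

- A family of sets of VC dimension at most $q$, with pairwise distances $\nu(S\triangle S')>\delta$ under a probability measure $\nu$, has at most $(K/\delta)^q$ members. Here $0<\delta<1$, and $K\ge1$ is absolute (Haussler, 1995).
- The positivity sets of the functions in a $q$-dimensional affine space have VC dimension at most $q$ (Wenocur and Dudley, 1981).

Set $\delta=600KN^{-1/q}$. In view of (6), it suffices to find $\gamma$ as above with

$$\Big\|\sum_j\gamma_jh_j\Big\|_n^2\le50\pi^2\delta^3. \tag{7}$$

If $\delta\ge1$, give $\gamma$ the entries $1$ and $-1$ at two light indices and zero elsewhere. This satisfies (7), because the entries of each $h_j$ lie in $[0,1]$. Assume from now on that $\delta<1$.

**A cluster of neurons.** Choose coordinates in which no $v_j$ has first coordinate zero. At least $N/4$ light vectors share the sign of that coordinate. After positive rescaling they lie in a $q$-dimensional affine space. Their halfspaces $S_j=\{x:v_j^\top x>0\}$ therefore have VC dimension at most $q$.

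Let $\nu$ be the average of the empirical measure and the uniform measure on the sphere. A maximal $\delta$-separated subfamily covers these halfspaces at radius $\delta$. Hence some member, with normal $v_0$, is within distance $\delta$ of $S_j$ for a set $\mathcal C$ of light indices with

$$|\mathcal C|\ge\frac N4\Big(\frac\delta K\Big)^q=\frac{600^q}4>5^{q+2}.$$

Fix $j\in\mathcal C$. The activation patterns of $v_j$ and $v_0$ differ on at most $2\delta n$ inputs. The uniform measure of the symmetric difference is the angle divided by $\pi$, so $\|v_j-v_0\|\le2\pi\delta$. Write

$$h_j=D(v_0)Xv_j+r_j .$$

The vector $r_j$ vanishes where the patterns agree. Where they differ, its entry has modulus $|x_i^\top v_j|\le|x_i^\top(v_j-v_0)|\le2\pi\delta$. Thus $\|r_j\|_n^2\le8\pi^2\delta^3$.

**A bounded dependence.** Put $\hat v_j=(v_j,1)\in\mathbb R^{q+2}$ for $j\in\mathcal C$. Give their span the norm whose unit ball is $\operatorname{conv}\{\pm\hat v_j\}$. By comparison of volumes, this ball contains at most $5^{q+2}$ points with pairwise distances greater than $1/2$. So there are distinct $i,l\in\mathcal C$ and coefficients $\lambda_j$ with

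$$\hat v_i-\hat v_l=\sum_{j\in\mathcal C}\lambda_j\hat v_j,\qquad\|\lambda\|_1\le\tfrac12 .$$

Extend $\lambda$ by zero, and set $\gamma_j=\mathbf 1\{j=i\}-\mathbf 1\{j=l\}-\lambda_j$. Then

$$\gamma_i\ge\tfrac12,\qquad\gamma_l\le-\tfrac12,\qquad\|\gamma\|_1\le\tfrac52,\qquad\sum_j\gamma_j=0,\qquad\sum_j\gamma_jv_j=0 .$$

It follows that $\sum_j\gamma_jh_j=\sum_j\gamma_jr_j$, whose squared norm is at most $(5/2)^2\cdot8\pi^2\delta^3$. This is (7). ∎

## Appendix B. Proof of the Matching Lower Bound

Scaling the weights and labels reduces the theorem to $B=1$. Put $q=d-1\ge2$, and use the encoding of Section 6. In this appendix, constants depend only on $d$ and $k$.

The checkpoint fits the labels exactly except on a ball of small sampling weight $\mu$. Many neurons acting together can gain order $\mu$ there. A fixed number can gain only order $\mu^2$, because they also disturb the surrounding shell. Moving a neuron to the ball costs order $p^{-2-\alpha}$ in a third region.

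### B.1 The checkpoint

Write $z=(s,t)\in\mathbb R^{q-1}\times\mathbb R$. Set $r=2^{k+2}$ and $T=2+r+2qr$, and define the disjoint regions

$$\Omega_0=\{\|z\|\le1\},\qquad\Omega_1=\{1<\|z\|\le r\},\qquad\Omega_2=[0,1]^{q-1}\times[T-1,T+q+1].$$

For $b\in\mathbb R^q$, let $\ell_b(s)=T+b^\top(1,s)$. The choice of $T$ ensures that

$$t<\ell_b(s)\quad\text{on }\Omega_0\cup\Omega_1,\quad\text{for all }b\in[-1,2]^q. \tag{8}$$

Let $\delta=p^{-1/q}$. Choose distinct points $b_1,\dots,b_p$ of $\delta\mathbb Z^q\cap[0,1]^q$, and set

$$\phi_j(s,t)=[t-\ell_{b_j}(s)]_+,\qquad f_0=\frac\kappa p\sum_{j=1}^pa_j\phi_j,\qquad\kappa=\frac1{2(T+q+1)} .$$

The checkpoint $W$ realizes $f_0$ and has path norm at most $1/2$. By (8), every $\phi_j$ vanishes on $\Omega_0\cup\Omega_1$.

### B.2 Two inequalities for sums of few neurons

Let $\psi$ be a sum of at most $k$ neurons with arbitrary weights and signs. Put $\bar\psi=\min\{|\psi|,1\}$.

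**Lemma 11 (The shell controls the ball).**

$$\int_{\Omega_0}\bar\psi\,dz\le C\Big(\int_{\Omega_1}\bar\psi^2\,dz\Big)^{1/2}.$$

*Proof.* Pad $\psi$ with zero neurons so that it has exactly $k$. Since $q\ge2$, the $l$th neuron is invariant under translation by some vector $u_l$ of length $2^{l+1}$. The associated difference operators commute, and their product annihilates $\psi$. With $u_S=\sum_{l\in S}u_l$, this says that

$$\sum_{S\subseteq\{1,\dots,k\}}(-1)^{|S|}\psi(z+u_S)=0 .$$

Hence $\bar\psi(z)\le\sum_{S\ne\emptyset}\bar\psi(z+u_S)$. For nonempty $S$, the triangle inequality gives $4\le\|u_S\|\le r-4$, so $\Omega_0+u_S\subset\Omega_1$. Integrate and apply Cauchy–Schwarz. ∎

Say that a hinge of $\psi$ *matches* the index $j$ if it is the graph of some $\ell_b$ with $\|b-b_j\|_\infty<\delta/2$. Each hinge matches at most one index.

**Lemma 12 (An unmatched neuron cannot be cancelled).** *There are a constant $c>0$ and a finite family $\mathcal P$ of convex bodies in $\Omega_2$, independent of $\psi$, with the following property. Let $f=\sum_j\xi_j\phi_j+\psi$ with real $\xi_j$, and suppose some index is unmatched. Then $\psi$ is affine on some $P\in\mathcal P$ for which*

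$$\int_Pf^2\,dz\ge c\,p^{-\alpha}\max_{j\text{ unmatched}}\xi_j^2 .$$

*Proof.* Partition $[0,1]^{q-1}$ into cubes of side $\sigma=1/(9kq(q+1))$. Let $\epsilon\in(0,\sigma]$ be a constant chosen below, and put $\eta=\epsilon\delta$. The family $\mathcal P$ consists of the sets

$$P(S,j)=\{(s,t):s\in S,\ |t-\ell_{b_j}(s)|\le\eta\},$$

where $S$ is one of the cubes and $1\le j\le p$. Fix an unmatched index $j$ with largest $|\xi_j|$.

*Choosing the cube.* Consider the hinges of $\psi$ and those of the matched $\phi_i$. There are at most $2k$ of them. Each is either parallel to the $t$-axis or the graph of some $\ell_b$ with $\|b-b_j\|_\infty\ge\delta/2$. In both cases it has an equation

$$\lambda\,\big(t-\ell_{b_j}(s)\big)=\Lambda(s),\qquad0\le\lambda\le2/\delta,$$

where $\Lambda$ is affine and its largest coefficient has modulus one. If the hinge meets $P(S,j)$, then $|\Lambda|\le2\epsilon$ somewhere on $S$. It follows that $|\Lambda|\le(q+1)\sigma$ throughout $S$.

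For $v>0$, the set $\{s\in[0,1]^{q-1}:|\Lambda(s)|\le v\}$ has volume at most $4qv$. If some slope has modulus at least $1/(2q)$, this follows by integrating in that coordinate. Otherwise the constant term has modulus one, so $|\Lambda|\ge1/2$ on the unit cube, and the bound again holds.

The obstructed cubes therefore have total volume at most $8kq(q+1)\sigma<1$. Choose an unobstructed cube $S$. On $P=P(S,j)$, the function $\psi$ and all matched $\phi_i$ are affine.

*Testing against the hinge.* Fix $\Xi\in C_c^\infty(-1,1)$ with $\Xi^{(q+1)}(0)=1$, and put $\omega=\Xi^{(q+1)}$. Let $\zeta$ be a translate of a fixed smooth probability density, supported inside $S$. Define

$$\chi(s,t)=\zeta(s)\,\omega''\Big(\frac{t-\ell_{b_j}(s)}\eta\Big).$$

This function is supported in $P$ and is orthogonal to affine functions. It satisfies $\int\chi^2\le C\eta$. Integrating by parts in $t$ gives

$$\int\chi\phi_i\,dz=\eta^2\gamma_i,\qquad\gamma_i=\int\zeta(s)\,\omega\Big(\frac{m_0+m^\top s}\epsilon\Big)ds,$$

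where $(m_0,m)=(b_i-b_j)/\delta\in\mathbb Z\times\mathbb Z^{q-1}$. In particular, $\gamma_j=1$.

For $i\ne j$, the support of $\omega$ forces $\gamma_i=0$ unless $m\ne0$ and $|m_0|\le\|m\|_1$. In the remaining case, integrate by parts $q+1$ times in a coordinate where $m$ has largest modulus. This gives $|\gamma_i|\le C(\epsilon/\|m\|_\infty)^{q+1}$, with $C$ independent of $\epsilon$. Summing over $m_0$ and $m$,

$$\sum_{i\ne j}|\gamma_i|\le C\epsilon^{q+1}\sum_{m\in\mathbb Z^{q-1}\setminus\{0\}}\|m\|_\infty^{-q}.$$

The series converges. Fix $\epsilon$ so that the right side is at most $1/2$.

Only unmatched indices contribute to $\int\chi f$, and $|\xi_j|$ is largest among them. Hence $|\int\chi f|\ge\eta^2|\xi_j|/2$. Cauchy–Schwarz gives $\int_Pf^2\ge c\eta^3\xi_j^2$, and $\eta^3=\epsilon^3p^{-\alpha}$. ∎

### B.3 The sample and its labels

Fix a nonzero smooth function $g$ that is supported inside $\Omega_0$ and orthogonal to affine functions. A second derivative of a bump function will do.

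On $\Omega_0\cup\Omega_1\cup\Omega_2$, the function $g$ is a mixture of neurons with finite total path norm, by the following standard argument (Breiman, 1993). Fourier inversion writes $g$ as a mixture of functions $\cos(u^\top z+\varphi)$ with rapidly decreasing density. Taylor's formula with integral remainder writes each cosine, on a bounded set, as a mixture of neurons of path norm $O(1+\|u\|^2)$. Scale $g$ so that its total path norm and its supremum norm are at most $1/2$.

Let $\mu\in(0,1]$, to be chosen in Section B.4. Let $\nu$ have Lebesgue density $\mu$ on $\Omega_0$ and density $1$ on $\Omega_1\cup\Omega_2$. Put $Z=\int(1+\|z\|^2)\,d\nu$, so that $1\le Z\le C$. Draw $z_1,z_2,\dots$ independently from the probability measure $(1+\|z\|^2)\nu/Z$, and set

$$\nu_n=\frac Zn\sum_{i=1}^n\frac{\delta_{z_i}}{1+\|z_i\|^2}.$$

With $p$ and $\mu$ fixed, the following statements hold almost surely for all large $n$.

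**(S1)** For every $P\in\mathcal P$ and every $f$ in the span of the affine functions and the $\phi_j$,

$$\int_Pf^2\,d\nu_n\ge\tfrac12\int_Pf^2\,dz .$$

**(S2)** For every sum $\psi$ of at most $k$ neurons,

$$\int_{\Omega_0}\bar\psi\,d\nu_n\le\mu\int_{\Omega_0}\bar\psi\,dz+\mu^2,\qquad\int_{\Omega_1}\bar\psi^2\,d\nu_n\ge\int_{\Omega_1}\bar\psi^2\,dz-\mu^2 .$$

**(S3)** The projection $\hat g$ of $g$ onto the affine functions in $L^2(\nu_n|_{\Omega_0})$ satisfies $|\hat g|\le1/2$ on $\Omega_0$, and

$$\int_{\Omega_0}\big[(g-\hat g)^2-\hat g^2\big]\,d\nu_n\ge\frac\mu2\int g^2\,dz .$$

Statement (S1) is the law of large numbers for the Gram matrices of finitely many finite-dimensional spaces.

For (S2), the sets $\{|\psi|>v\}$ are Boolean combinations of a bounded number of halfspaces, so they form a VC class. The uniform law of large numbers applies to their indicators multiplied by any fixed bounded function. Integrating over $v\in[0,1]$, with weights $1$ and $2v$, gives the two claims.

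For (S3), the normal equations and the orthogonality of $g$ show that $\hat g\to0$ uniformly on $\Omega_0$.

Fix a sample satisfying (S1)–(S3). Define $y=g-\hat g$ on $\Omega_0$ and $y=f_0$ on $\Omega_1\cup\Omega_2$. Give the $i$th input the label $y(z_i)/\sqrt{1+\|z_i\|^2}$, which has modulus at most one. A network with function $f$ then has loss

$$J(f)=\frac1{2Z}\int(f-y)^2\,d\nu_n .$$

### B.4 The checkpoint passes

Consider a challenger that turns a set $\mathcal T$ of at most $k$ neurons and changes the other output coefficients arbitrarily. Its function is $f_0+f$, where $f=\sum_j\xi_j\phi_j+\psi$. Here $\psi$ has $|\mathcal T|$ neurons, and $|\xi_j|=\kappa/p$ for $j\in\mathcal T$. Its improvement, multiplied by $Z$, is

$$\int_{\Omega_0}\big(y\psi-\tfrac12\psi^2\big)\,d\nu_n-\frac12\int_{\Omega_1}\psi^2\,d\nu_n-\frac12\int_{\Omega_2}f^2\,d\nu_n. \tag{9}$$

If no hinge of $\psi$ meets $\Omega_0$, then $\psi$ is affine there. The definition of $\hat g$ gives $\int_{\Omega_0}y\psi\,d\nu_n=0$, so (9) is nonpositive.

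Suppose instead that some hinge meets $\Omega_0$. By (8), that hinge matches no index. At most $|\mathcal T|-1$ indices are matched, so some index of $\mathcal T$ is unmatched. Lemma 12 and (S1) give a constant $c_1>0$ with

$$\frac12\int_{\Omega_2}f^2\,d\nu_n\ge c_1p^{-2-\alpha}.$$

On $\Omega_0$ we have $|y|\le1$, and hence $y\psi-\psi^2/2\le\bar\psi$. Put $V^2=\int_{\Omega_1}\bar\psi^2\,dz$. By (S2) and Lemma 11, the first two terms of (9) total at most

$$C\mu V-\tfrac12V^2+\tfrac32\mu^2\le C_1\mu^2 .$$

The constants $c_1$ and $C_1$ do not depend on $\mu$ or on the sample. We may therefore choose, before sampling,

$$\mu^2=c_2\big(\tau+p^{-2-\alpha}\big),\qquad c_2=\min\Big\{\frac12,\frac1{C_1},\frac{c_1}{C_1}\Big\}.$$

Then (9) is at most $\tau$. Since $Z\ge1$, the checkpoint passes at tolerance $\tau$.

### B.5 The checkpoint is not global

By (S3),

$$J(f_0)-J(f_0+g)=\frac1{2Z}\int_{\Omega_0}\big[(g-\hat g)^2-\hat g^2\big]\,d\nu_n\ge c\mu .$$

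The prediction vector of $f_0+g$ lies in $\mathcal K_1$. Corollary 3, applied with $p$ neurons, gives a member of $\Theta_1$ with loss at most $J(f_0+g)+Cp^{-1-\alpha}$. Therefore

$$J(W)-J^\star\ge c\mu-Cp^{-1-\alpha}.$$

Finally, $\mu\ge\sqrt{c_2/2}\,\big(\sqrt\tau+p^{-1-\alpha/2}\big)$. For $p\ge p_0(d,k)$, the subtracted term is thus at most $c\mu/2$. This proves Theorem 8. ∎
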